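# A short proof of sure screening for the Bergsma–Dassios sign correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hao, Xu, He and Liu (2021) proposed to screen ultrahigh dimensional predictors by the Bergsma–Dassios sign correlation τ_b^\*. Their main theorem asserts the sure screening property under a minimum signal condition. We give a short, self-contained proof of this theorem, with the stated rate and explicit constants. The response may have any fixed nonconstant distribution, the predictors are arbitrary, and 0/0 is read as 0. The proof writes τ_b^\* in terms of the square roots of four probabilities. Markov's inequality controls each square root, and one algebraic identity controls the ratio. It needs no truncation, no U-statistic theory and no lower bound on the sign variances of the predictors. An example shows that the theorem can fail if the response and a predictor both degenerate as the sample size grows.

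**Keywords and phrases:** Bergsma–Dassios sign correlation, Feature screening, Moment method, Sure screening property, Ties, V-statistic.

## 1. INTRODUCTION

When predictors far outnumber observations, an analysis often begins by discarding those that show little marginal association with the response. This step is justified by the sure screening property, which says that every active predictor survives with probability tending to one.

Fan and Lv (2008) established this property for the Pearson correlation in linear models. Li, Peng, Zhang and Zhu (2012) obtained a robust version from Kendall's τ. Li, Zhong and Zhu (2012) used the distance correlation to dispense with the model. He et al. (2021) introduced τ_b^\*-SIS, which ranks predictors by the sign correlation of Bergsma and Dassios (2014). Grünewald and Huang (2026) and Bergsma and Dassios (2026) recently showed that the underlying sign covariance characterizes independence for every bivariate law. This makes the procedure natural for discrete and mixed data as well.

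Our subject is Theorem 1 of He et al. (2021), which bounds the error probability for each predictor by $O(\exp\{-c_1n^{1-2\kappa}\})$. Its proof passes from V-statistics to U-statistics, truncates the kernels, and combines the permutation representation of U-statistics with Hoeffding's lemma. Two steps are incomplete. The exponent $n^{1-2(\kappa+\gamma)}$, with $\gamma>0$, is replaced by the larger $n^{1-2\kappa}$. In addition, the rate of the numerator of τ_b^\* is transferred to the ratio without proof. The first point is harmless, since bounded kernels need no truncation. The second is the real difficulty, because ties can make the denominator arbitrarily small.

The shortest earlier route that we know has three parts: Hoeffding's (1963) inequality for bounded U-statistics, a bound on the difference between V- and U-statistics, and a perturbation bound for ratios. Arguments of this type were used by Li, Li, Xia and Xu (2020) for functions of U-statistics, and by Liu, Ke, Liu and Li (2022) for the projection correlation. For τ_b^\*, this route works when all sign variances are bounded away from zero, as they are for continuous variables. Liu et al. (2022) assume such a bound in their setting. The theorem of He et al. makes no such assumption, and its signal condition does not imply one (Example 1).

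We work instead with square roots of probabilities, which simplifies the proof in three ways. First, a single lemma, proved from Markov's inequality, applies directly to the V-statistics. No concentration inequality is imported and no bias term appears. Second, the ratio is controlled by an identity that stays valid when a denominator vanishes, so there is no need to keep the sample denominators away from zero. Third, for a fixed nonconstant response, the same computation covers continuous, discrete and arbitrarily rare predictors.

The probabilistic ideas have earlier sources. Square-root tail bounds for a binomial proportion are due to Okamoto (1959). Bounding a high moment by counting repeated indices is the method of Janson, Oleszkiewicz and Ruciński (2004), and we follow the form given by Hązła and Holenstein (2015). Up to constants, our Lemma 1 also follows from the Bernstein inequality for U-statistics (Hoeffding, 1963), so we do not claim it as a new inequality. Our contribution is the reduction of the whole screening theorem to that lemma.

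Section 2 recalls the procedure and states the theorem. Section 3 gives two examples concerning its scope. The proofs are in the Appendix.

## 2. METHOD

### 2.1 Preliminary: Bergsma–Dassios sign correlation

Let $(U_i,V_i)$, $i=1,\dots,n$, $n\ge4$, be independent copies of a pair $(U,V)$ of real random variables. Put

$$a(z_1,z_2,z_3,z_4)=\operatorname{sign}(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|).$$

The sign covariance and its sample version are

$$\tau^*(U,V)=\mathbb E\{a(U_1,U_2,U_3,U_4)\,a(V_1,V_2,V_3,V_4)\},$$

$$\hat\tau^*(U,V)=\frac1{n^4}\sum_{i,j,l,m=1}^n a(U_i,U_j,U_l,U_m)\,a(V_i,V_j,V_l,V_m).$$

Thus $\hat\tau^*$ is $\tau^*$ evaluated at the empirical law. We call $\tau^*(U,U)$ the sign variance of $U$. The sign correlations are

$$\tau_b^*(U,V)=\frac{\tau^*(U,V)}{\sqrt{\tau^*(U,U)\tau^*(V,V)}},\qquad 
\hat\tau_b^*(U,V)=\frac{\hat\tau^*(U,V)}{\sqrt{\hat\tau^*(U,U)\hat\tau^*(V,V)}}.$$

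Throughout, $0/0=0$. Some convention is necessary, since a discrete variable can be constant in the sample.

For every law, ties included, Bergsma and Dassios (2014, equation (6)) give

$$
\begin{aligned}
\tau^*(U,V)={}&4P(U_1,U_2<U_3,U_4;\ V_1,V_2<V_3,V_4)\\
&+4P(U_1,U_2<U_3,U_4;\ V_1,V_2>V_3,V_4)\\
&-8P(U_1,U_2<U_3,U_4;\ V_1,V_3<V_2,V_4),
\end{aligned}\tag{1}
$$

where $z_1,z_2<z_3,z_4$ means $\max(z_1,z_2)<\min(z_3,z_4)$. Applied to the empirical law, (1) shows that $\hat\tau^*$ is exactly the estimator $4\hat S_1+4\hat S_2-8\hat S_3$ of He et al. (2021).

Taking $V=U$ in (1) gives $\tau^*(U,U)=4P(U_1,U_2<U_3,U_4)$. This equals $2/3$ when $U$ has no atoms. It is at least $4P(U\le u)^2P(U>u)^2$ for every $u$, so it is positive whenever $U$ is not almost surely constant.

### 2.2 The τ_b^\*-based feature screening

Let $Y$ be the response and $\mathbf x=(X_1,\dots,X_p)^T$ the predictor vector, and suppose that we observe $n$ independent copies of $(\mathbf x,Y)$. The dimension $p$ and the joint law may depend on $n$. Let $D$ be the set of indices $k$ for which the conditional law of $Y$ given $\mathbf x$ depends on $X_k$, and let $s_n=|D|$. Write

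$$\omega_k=\tau_b^*(X_k,Y),\qquad \hat\omega_k=\hat\tau_b^*(X_k,Y).$$

The τ_b^\*-SIS procedure retains

$$\hat D^*=\{k:\hat\omega_k\ge cn^{-\kappa},\ 1\le k\le p\}.$$

The signal condition of He et al. (2021) is the following.

**(C1)** There are constants $c>0$ and $0\le\kappa<1/2$ such that $\omega_k\ge2cn^{-\kappa}$ for all $k\in D$.

**Theorem 1** (Sure Screening Property). *Let $v_k=\max\{\tau^*(X_k,X_k),\tau^*(Y,Y)\}$. For every joint law, every $k$ and every $t>0$,*

$$P(|\hat\omega_k-\omega_k|\ge t)\le16\exp\{-v_knt^2/3136\}.\tag{2}$$

*Suppose further that (C1) holds and that $Y$ has a fixed nonconstant distribution. Put $v=\tau^*(Y,Y)$ and $c_1=c^2v/3136>0$. Then*

$$P\Big(\max_{1\le k\le p}|\hat\omega_k-\omega_k|\ge cn^{-\kappa}\Big)\le16\,p\exp\{-c_1n^{1-2\kappa}\},\tag{3}$$

$$P\big(D\subseteq\hat D^*\big)\ge1-16\,s_n\exp\{-c_1n^{1-2\kappa}\}.\tag{4}$$

*If the distribution of $Y$ varies with $n$, then (3) and (4) still hold under (C1), with $v$ any positive constant such that $v_k\ge v$ for all $k$ and $n$.*

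Inequalities (3) and (4) are the two assertions of Theorem 1 of He et al. (2021), with explicit constants that we have not optimized. A nonconstant response is already needed for their $\omega_k$ to be defined. They do not discuss a response whose distribution changes with $n$. The last sentence of the theorem covers that case, for instance with $v=2/3$ for any sequence of atomless responses. Example 2 shows that some restriction is then unavoidable.

## 3. EXAMPLES

Suppose that $U$ and $V$ take values in $\{0,1\}$, with cell probabilities $\pi_{ij}$. Then (1) reduces to

$$\tau^*(U,V)=4(\pi_{00}\pi_{11}-\pi_{01}\pi_{10})^2=4\operatorname{cov}(U,V)^2.$$

Hence τ_b^\* is the squared Pearson correlation, both in the population and in the sample. In both examples, $p=s_n=1$ and $n$ is large.

**Example 1** (A rare active predictor). Fix $0<\kappa<1/2$ and put $q=n^{-\kappa}$. Let $(X_1,Y)$ equal $(1,1)$, $(0,1)$ and $(0,0)$ with probabilities $q$, $1/2-q$ and $1/2$. Then $\omega_1=q/(1-q)$, so (C1) holds with $c=1/2$. However,

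$$\tau^*(X_1,X_1)=4q^2(1-q)^2\longrightarrow0.$$

Using Hoeffding's inequality to keep $\hat\tau^*(X_1,X_1)$ above half of this value gives an exponent of order only $n^{1-4\kappa}$, which is of no use for $\kappa\ge1/4$. Theorem 1 applies with $v=1/4$ and gives the order $n^{1-2\kappa}$.

**Example 2** (Both variables degenerate). Let $(X_1,Y)$ take each of the values $(1,1)$, $(1,0)$ and $(0,1)$ with probability $1/n$, and equal $(0,0)$ otherwise. Then

$$\omega_1=\Big\{\frac{n-4}{2(n-2)}\Big\}^2\longrightarrow\frac14,$$

so (C1) holds with $c=1/10$ and any $0\le\kappa<1/2$. With probability $(1-1/n)(1-3/n)^{n-2}\to e^{-3}$, the sample consists of one $(1,0)$, one $(0,1)$ and $n-2$ copies of $(0,0)$. On this event $\hat\omega_1=(n-1)^{-2}$. Thus neither $P(|\hat\omega_1-\omega_1|\ge cn^{-\kappa})$ nor $P(D\not\subseteq\hat D^*)$ tends to zero, whatever value is assigned to $0/0$.

## APPENDIX A. SOME LEMMAS

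**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d., $n\ge4$, and let $h$ be a measurable function of four arguments with values in $[0,1]$. Put*

$$\theta=\mathbb Eh(Z_1,Z_2,Z_3,Z_4),\qquad\hat\theta=n^{-4}\sum_{i,j,l,m=1}^nh(Z_i,Z_j,Z_l,Z_m).$$

*Then, for every $\varepsilon>0$,*

$$P\big(|\hat\theta^{1/2}-\theta^{1/2}|\ge\varepsilon\big)\le4\exp(-n\varepsilon^2/64).$$

*Proof.* Write $\hat\theta=n^{-4}\sum_qh_q$, where $q$ runs over quadruples of indices. We first show that, for every integer $r\ge0$,

$$\mathbb E\hat\theta^{\,r}\le\{\theta+16r(1-\theta)/n\}^r.\tag{A.1}$$

Fix quadruples $q_1,\dots,q_j$ with $0\le j<r$, and let $G=h_{q_1}\cdots h_{q_j}$. Call $q$ *fresh* if its four entries are distinct and none of them occurs in $q_1,\dots,q_j$. When the entries of $q$ are chosen in turn, each has at most $4j+3<4r$ values to avoid. So the fraction $\delta$ of quadruples that are not fresh is at most $16r/n$. If $q$ is fresh, then $h_q$ has mean $\theta$ and is independent of $G$. Otherwise we use $h_q\le1$. Hence

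$$\mathbb E(G\hat\theta)\le\{(1-\delta)\theta+\delta\}\,\mathbb EG\le\{\theta+16r(1-\theta)/n\}\,\mathbb EG.$$

Averaging over $q_1,\dots,q_j$ turns $G$ into $\hat\theta^{\,j}$, and iterating over $j=0,\dots,r-1$ gives (A.1).

For $\theta<u\le1$, take $r=\lfloor n(u-\theta)/\{32(1-\theta)\}\rfloor$. The expression in braces in (A.1) is then at most $(u+\theta)/2$. By Markov's inequality,

$$P(\hat\theta\ge u)\le\Big(1-\frac{u-\theta}{2u}\Big)^r\le2\exp\Big\{-\frac{n(u-\theta)^2}{64\,u(1-\theta)}\Big\},$$

where the factor $2>e^{1/2}$ accounts for rounding $r$ down. The same bound, applied to $1-h$ at level $1-u$, gives for $0\le u<\theta$

$$P(\hat\theta\le u)\le2\exp\Big\{-\frac{n(u-\theta)^2}{64\,(1-u)\theta}\Big\}.$$

Both $u(1-\theta)$ and $(1-u)\theta$ are at most $(\sqrt u+\sqrt\theta)^2$. So both bounds are at most $2\exp\{-n(\sqrt u-\sqrt\theta)^2/64\}$. Now take $\sqrt u=\sqrt\theta\pm\varepsilon$. If this value lies outside $[0,1]$, the corresponding tail event is empty. ∎

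**Lemma 2.** *If $0\le x\le z$ and $0\le x'\le z'$, then*

$$\Big|\frac{x^2}{z}-\frac{x'^2}{z'}\Big|\le2|x-x'|+|z-z'|.$$

*Proof.* Put $\rho=x/z$ and $\rho'=x'/z'$, both in $[0,1]$. Then $x=\rho z$ and $x'=\rho'z'$, even if $z$ or $z'$ is zero, and

$$\frac{x^2}{z}-\frac{x'^2}{z'}=\rho^2z-\rho'^2z'=(\rho+\rho')(x-x')-\rho\rho'(z-z').\qquad∎$$

## APPENDIX B. PROOF OF THEOREM 1

Fix $k$. Since (2) is symmetric in $X_k$ and $Y$ and is trivial when $v_k=0$, we may assume that $v_k=\tau^*(Y,Y)>0$.

Take four independent copies of $(X_k,Y)$. Let $\xi$ and $\eta$ be the values of $a$ at their first and second coordinates, so that $\xi,\eta\in\{-1,0,1\}$. Define $x,y,z,w\ge0$ by

$$x^2=P(\xi\eta=1),\qquad y^2=P(\xi\eta=-1),\qquad z^2=P(\xi\ne0),\qquad w^2=P(\eta\ne0).$$

Then $\tau^*(X_k,Y)=x^2-y^2$, $\tau^*(X_k,X_k)=z^2$ and $\tau^*(Y,Y)=w^2=v_k$. Since $x,y\le\min(z,w)$, we have

$$|\omega_k|\le1,\qquad w\,\omega_k=\frac{x^2}{z}-\frac{y^2}{z}.\tag{B.1}$$

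These relations hold for every law, because $zw=0$ forces $x=y=0$. In particular, they hold for $\hat\omega_k$ and the corresponding quantities $\hat x,\hat y,\hat z,\hat w$ of the empirical law.

Each of $\hat x^2,\hat y^2,\hat z^2,\hat w^2$ is a statistic of the form in Lemma 1, with $h$ an indicator. Therefore, outside an event of probability at most $16\exp(-n\varepsilon^2/64)$, all four differences $|\hat x-x|$, $|\hat y-y|$, $|\hat z-z|$ and $|\hat w-w|$ are less than $\varepsilon$. In that case, (B.1) and Lemma 2 give

$$
w\,|\hat\omega_k-\omega_k|
\le|w-\hat w|\,|\hat\omega_k|+\Big|\frac{\hat x^2}{\hat z}-\frac{x^2}{z}\Big|+\Big|\frac{\hat y^2}{\hat z}-\frac{y^2}{z}\Big|
<\varepsilon+3\varepsilon+3\varepsilon.
$$

Choosing $\varepsilon=wt/7$ proves (2), since $64\cdot49=3136$.

Under either assumption on $Y$ in the theorem, $v_k\ge v$ for all $k$. Take $t=cn^{-\kappa}$ in (2). Summing over $1\le k\le p$ gives (3). If $k\in D\setminus\hat D^*$, then $\omega_k-\hat\omega_k>cn^{-\kappa}$ by (C1), so summing over $k\in D$ gives (4). ∎
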